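\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\pw}{\mathsf{k}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\outp}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{The rate distortion function with quantum side information is uncomputable}}
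\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender Alice compresses a classical memoryless source, up to a given distortion, for a receiver Bob who holds quantum side information. We prove that no algorithm approximates the optimal rate to within any fixed number of bits, when the finite alphabets and the dimension of the side information are part of the input. Luo and Devetak asked whether this rate has a single-letter formula. Our result shows that it has no general formula that can be evaluated algorithmically, and that no computable block length suffices in their regularized expression. The quantum-to-classical rate distortion function with quantum side information is uncomputable as well, provided that Bob may disturb his side information. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

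\section{Introduction}

Rate distortion theory asks how many bits per symbol are needed to describe a source up to a prescribed average distortion. Shannon \cite{Sh59} expressed the answer as an optimization involving a single source letter. Wyner and Ziv \cite{WZ76} did the same for a decoder who has classical side information. In both cases an optimization over codes of unbounded length collapses to a finite-dimensional problem, which a computer can solve to any accuracy.

Suppose now that the side information is quantum. For lossless compression the picture survives: Devetak and Winter \cite{DW03} showed that the optimal rate is the conditional entropy $H(X|B)$. For lossy compression, Luo and Devetak \cite{LD09} obtained only a regularized formula, and asked whether a single-letter one exists. Datta, Hsieh, Wilde and Winter \cite{DHWW13} returned to the problem in their theory of quantum-to-classical rate distortion coding, in which Alice's system may be quantum too. They found a single-letter formula under the requirement that the joint state of the side information and a purifying reference be left almost undisturbed, with common randomness available. Without this requirement they obtained only an upper bound. Fully quantum versions were studied in Refs.~\cite{WDHW13,KW21}. The formula of Khanian and Winter \cite{KW21} assumes free entanglement and contains an auxiliary system of unbounded dimension.

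In this paper, we show that the unrestricted rate distortion function cannot be computed, already for a classical source. From a Turing machine and an integer $K$ we construct a source whose optimal rate is at most a known number $R_0$ if the machine halts, and at least $R_0+K$ if it does not. It follows that every fixed level of the Luo--Devetak formula overestimates the rate of some source by an arbitrarily large number of bits. We are not aware of an earlier example in which even its first level fails. The construction involves no entanglement between Alice and Bob. The message is classical, and in the halting case Bob measures his quantum registers one at a time.

Non-additivity with classical inputs is known for wiretap channels \cite{TBR20}, and undecidability is known for a restricted zero-error capacity \cite{BMZ26}. The closest earlier result is Xiao's proof that the quantum capacity is uncomputable \cite{X26}. From that work we borrow the plan of starting from subgroup tests \cite{BCLV24,BCV25}, with the positions of a block serving as the points of a finite action. Xiao encodes the test in the difference between the entropies of two quantum outputs. Here there is only one receiver, and the test has to be enforced through a per-letter distortion, so our construction and converse are different. They use quantum fingerprints \cite{BCWW01}, the hidden matching problem \cite{BJK08} with its analysis by hypercontractivity \cite{GKKRW08}, and the density-restoring partitions of G\"o\"os, Pitassi and Watson \cite{GPW20}.

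The idea is as follows. A source letter consists of several long strings. Bob receives some quantum fingerprints of each string. Occasionally he also receives a query whose answer uses up more fingerprints than he has. Alice can help him by pointing out triples of positions that carry equal strings, so that he can pool their fingerprints. This costs two thirds of the source entropy. Classical side information offers no such gain over a single-letter scheme, because whatever Bob sees at other positions can be absorbed into a classical auxiliary variable. Further queries, about pairs of strings, can be answered only if the triples fit together in a prescribed way. Our main technical result is that every code of nearly this rate contains such a system of triples. Whether the triples can be made to fit is undecidable.

The paper is organized as follows. Section~\ref{sec-def} collects notation and the results that we quote. Section~\ref{sec-task} defines the task and states our main result, Theorem~\ref{thm:main}, with its consequences. Section~\ref{sec-tri} converts subgroup tests into statements about triples, and Section~\ref{sec-source} builds a source from them. Achievability and the converse are proved in Sections~\ref{sec-ach} and~\ref{sec-conv}, for a distortion that may depend on Bob's query. Section~\ref{sec-end} removes this dependence and completes the proof.

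\section{Notations and definitions}
\label{sec-def}

All Hilbert spaces are finite-dimensional and logarithms are to base $2$. We write $H$ for Shannon and von Neumann entropy, $I$ for mutual information, $D(\sigma\|\rho)$ for relative entropy, and $\|\cdot\|$ for the operator norm. If a system $B$ is in the state $\rho_c$ when a classical variable $C$ equals $c$, and $\rho=\EE\rho_C$, then $I(C;B)=\EE\,D(\rho_C\|\rho)$. The next lemma follows from data processing under a measurement of $\Theta$ or $\Pi$, together with Jensen's inequality.

\begin{lemma}\label{lem:var}
For states $\sigma,\rho$ and a positive definite operator $\Theta$,
\[
D(\sigma\|\rho)\ge \Tr\sigma\log\Theta-\log\Tr\rho\Theta .
\]
If $\sigma$ is supported in the range of a projector $\Pi$, then $D(\sigma\|\rho)\ge-\log\Tr\rho\Pi$.
\end{lemma}

\begin{lemma}[Bonami's inequality {\cite[Theorem 9.21]{OD14}}]\label{lem:bonami}
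If $P$ is a real multilinear polynomial of degree at most $2T$ in independent uniform signs, then $(\EE|P|^r)^{1/r}\le(r-1)^{T}(\EE P^2)^{1/2}$ for all $r\ge2$.
\end{lemma}

A \emph{subgroup test} consists of a finite set $S$, a finite set $\cW$ of nonempty reduced words over $S\cup S^{-1}$, and a family $\cA$ of subsets of $\cW$. A \emph{finite action} assigns to each $s\in S$ a permutation $\sigma(s)$ of a finite nonempty set $\Omega$. It extends to words, with the rightmost letter acting first. A point $u\in\Omega$ \emph{passes} if $\{w\in\cW:\sigma(w)u=u\}\in\cA$.

\begin{theorem}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV24,BCV25}]\label{thm:bclv}
There is an algorithm that maps a Turing machine to a subgroup test and a rational $\epsilon_0>0$ with the following property. If the machine halts, there is a finite action in which every point passes. Otherwise, in every finite action, at least a fraction $\epsilon_0$ of the points fail.
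\end{theorem}

This is the combination of Theorems 7.3 and 7.4 of Ref.~\cite{BCLV24}; see also \cite[Proposition~2]{X26}. The second of these is a strengthening of $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}, proved in Ref.~\cite{BCV25}. The tests in those papers draw one of finitely many challenges at random. We require a point to pass all challenges of positive probability, which preserves both alternatives.

\section{Rate-distortion coding with quantum side information}
\label{sec-task}

A source is given by a distribution $p_X$ on a finite alphabet $\cX$ and by states $\rho_x$ of a system $B$. Alice observes an i.i.d.\ sequence $x^n$, and Bob holds $\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$. In a code of rate $R$, Alice sends a message $M$ with at most $2^{nR}$ values. Bob performs a measurement on $B^n$ that depends on $M$, and obtains a sequence $\hat X^n$ over a finite alphabet $\hat\cX$. The distortion of the code is $\frac1n\sum_v\EE\,d(X_v,\hat X_v)$, for a given function $d\ge0$. We let $R(D)$ be the infimum of the asymptotic rates of sequences of codes whose asymptotic distortion is at most $D$.

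Luo and Devetak \cite[Theorem 4.2]{LD09} proved that $R(D)$ is the limit of the upper bounds
\begin{equation}\label{eq:LD}
R^{(n)}(D)=\frac1n\min\bigl[I(X^n;W)-I(W;B^n)\bigr].
\end{equation}
The minimum is over classical variables $W$ generated from $X^n$, and over measurements on $B^n$ depending on $W$, that give distortion at most $D$. When the $\rho_x$ commute, $R(D)=R^{(1)}(D)$ by the Wyner--Ziv theorem.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a Turing machine and a positive integer $K$, outputs finite alphabets $\cX$ and $\hat\cX$, density matrices $(\rho_x)_{x\in\cX}$ with rational entries, a function $d:\cX\times\hat\cX\to\{0,1\}$, a rational $D>0$ and an integer $R_0$, such that for uniform $p_X$:
\begin{enumerate}
\item if the machine halts, then $R(D)\le R_0$;
\item if the machine does not halt, then $R(D)\ge R_0+K$, even with unlimited common randomness.
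\end{enumerate}
Every source letter has a reproduction of distortion zero. The alphabets and the dimension of $B$ depend on the machine and on $K$.
\end{theorem}

Hence no algorithm approximates $R(D)$ on all sources to within any fixed additive error, and no general formula for $R(D)$ can be evaluated algorithmically. Before turning to the proof we record two consequences. An \emph{instance} below is a source, distortion function and distortion level produced by the theorem.

\begin{corollary}
For every $K$ and every computable rule that assigns a block length $n$ to each instance, there is an instance with $R^{(n)}(D)>R(D)+K$. In particular this holds for every fixed $n$.
\end{corollary}

\begin{proof}
By Carath\'eodory's theorem, $W$ in (\ref{eq:LD}) needs at most $|\cX|^n+2$ values. Mixing in the choice $W=X^n$ with probability $\delta$ multiplies the distortion by $1-\delta$ and raises the rate by at most $\delta\log|\cX|$. Since $D>0$, a search over a fine grid of channels and measurements therefore computes $R^{(n)}(D)$ to any accuracy. If the corollary were false, this would approximate $R(D)$ to within $K+1$ on all instances.
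\end{proof}

In quantum-to-classical rate distortion coding \cite{DHWW13}, Alice measures her part of many copies of a state $\rho_{AB}$. The distortion is the expectation of an observable $\sum_{\hat x}\Delta^{\hat x}_{RB}\otimes|\hat x\rangle\langle\hat x|$, where $R$ purifies $AB$. The optimal rate, with no restriction on disturbance, is denoted by $R^{qc}_{qsi}(D)$.

\begin{corollary}
No algorithm approximates $R^{qc}_{qsi}(D)$ to within a fixed additive error, given $\rho_{AB}$, the distortion observable and $D$. This remains so if $\rho_{AB}$ is classical on $A$.
\end{corollary}

\begin{proof}
Take $\rho_{AB}=\sum_xp_X(x)|x\rangle\langle x|\otimes\rho_x$, with a purification in which a subsystem $R_1$ of $R$ holds a copy of $x$. Let $\Delta^{\hat x}=\sum_xd(x,\hat x)|x\rangle\langle x|_{R_1}$. A POVM $\{\Lambda_M\}$ on $A^n$ enters the distortion only through the stochastic encoder $\langle x^n|\Lambda_M|x^n\rangle$. Thus $R^{qc}_{qsi}(D)=R(D)$.
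\end{proof}

\section{Triangle systems}
\label{sec-tri}

A \emph{triangle system} consists of types, links and clauses. The \emph{types} are $e=1,\dots,E$. A \emph{kind} is a pair $(e,r)$ with $r\in\{0,1,2\}$. There are $J$ \emph{links}, each a formal equation
\[
j:\qquad \pi^e_{r\bar r}=\pi^{e'}_{r'\bar r'},\qquad e\ne e',\quad r\neq\bar r,\quad r'\ne\bar r'.
\]
We put $\inp(j)=((e,r),(e',r'))$ and $\outp(j)=((e,\bar r),(e',\bar r'))$. We require that no two links involve the same unordered pair of types. A \emph{clause} is a set of links.

Let $V$ be a finite nonempty set of \emph{vertices}. A \emph{port} is a pair consisting of a vertex and a kind. A \emph{triangle} of type $e$ is a set of ports $\{(v_0,e,0),(v_1,e,1),(v_2,e,2)\}$ with $v_0,v_1,v_2$ distinct. A \emph{configuration} is a family of pairwise disjoint triangles, and it is \emph{complete} if it covers all ports. Its triangles define partial maps $\pi^e_{r\bar r}(v_r)=v_{\bar r}$. A link \emph{holds} at $v$ if both of its sides are defined at $v$ and agree there. A vertex is \emph{satisfied} if all links of some clause hold at it.

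\begin{lemma}\label{lem:tri}
From a Turing machine one can compute a triangle system and a rational $\epsilon_1\in(0,1)$ with the following property. If the machine halts, some complete configuration satisfies every vertex. Otherwise, every configuration leaves at least a fraction $\epsilon_1$ of its vertices unsatisfied.
\end{lemma}

\begin{proof}
Take the test of Theorem~\ref{thm:bclv}, and let $L\ge2$ bound the lengths of its words. Let $\Sigma$ consist of the formal letters in $S\cup S^{-1}$ and one new letter $z$. We use a type $[w]$ for every string $w$ over $\Sigma$ of length between $1$ and $L$, a type $[a]'$ for every $a\in\Sigma$, and a type $[w]^*$ for every $w\in\cW$. Write $P_w=\pi^{[w]}_{02}$ and $P'_a=\pi^{[a]'}_{02}$. The \emph{basic} links are
\[
P_a=P_a',\qquad \pi^{[aw]}_{01}=P_w,\qquad \pi^{[aw]}_{12}=P'_a,\qquad P_{az}=P_{za}\ \ (a\ne z),\qquad P_{s^{-1}s}=P_{zz},
\]
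for $a\in\Sigma$, $1\le|w|<L$ and $s\in S$. Each $w\in\cW$ also has one \emph{equality} link and two \emph{inequality} links, namely
\[
P_w=P_{z^{|w|}},\qquad\text{and}\qquad \pi^{[w]^*}_{01}=P_w,\quad \pi^{[w]^*}_{02}=P_{z^{|w|}} .
\]
No pair of types occurs twice. For each $A\in\cA$ there is a clause containing the basic links, the equality links of the words in $A$, and the inequality links of the words in $\cW\setminus A$.

Suppose that every point of an action $\sigma$ on $\Omega$ passes. Put $\sigma(z)=\mathrm{id}$ and $V=\Omega\times\mathbb Z_{2L+2}$. Let $\tilde w(u,i)=(\sigma(w)u,i+2|w|)$ and $\tau(u,i)=(u,i+1)$. For each $v\in V$, we take the triangle on $(v,\tau v,\tilde av)$ for the types $[a]$ and $[a]'$, and the triangle on $(v,\tilde wv,\tilde a\tilde wv)$ for the type $[aw]$. For the type $[w]^*$ we take $(v,\tau_wv,\tilde z^{|w|}v)$. Here $\tau_w$ is the permutation that equals $\tilde w$ on the points $(u,i)$ with $\sigma(w)u\ne u$, and equals $\tau$ elsewhere. In each case the three vertices are distinct. The configuration is complete, and $(u,i)$ satisfies the clause of $\{w\in\cW:\sigma(w)u=u\}$.

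Conversely, suppose that a configuration leaves a fraction $\epsilon$ of its vertices unsatisfied. Group the uncovered ports of each type arbitrarily into triples with one port of each kind, allowing repeated vertices. All the maps $\pi$ then become permutations. We measure their distances in the normalized Hamming metric, which is bi-invariant. The basic links show that $P_{aw}=\pi^{[aw]}_{12}\pi^{[aw]}_{01}$ is within $3\epsilon$ of $P_aP_w$. They also show that $P_aP_z$ is within $7\epsilon$ of $P_zP_a$, and that $P_{s^{-1}}P_s$ is within $7\epsilon$ of $P_z^2$. Define $\sigma(s)=P_z^{-1}P_s$. Moving the factors $P_z^{-1}$ to the left, we find that $\sigma(w)$ is within $C_0L^2\epsilon$ of $(P_{z^{|w|}})^{-1}P_w$ for every $w\in\cW$, with an absolute constant $C_0$.

At a vertex $v$ satisfying the clause of $A$, we have $P_wv=P_{z^{|w|}}v$ exactly when $w\in A$. Indeed, for $w\notin A$ these are two different vertices of a triangle of the original configuration. So at most a fraction $(1+C_0|\cW|L^2)\epsilon$ of the points fail under $\sigma$. Any positive rational $\epsilon_1<\min\{1,\epsilon_0/(1+C_0|\cW|L^2)\}$ will do.
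\end{proof}

\section{The source}
\label{sec-source}

Fix a triangle system. From now on, constants hidden by $O(\cdot)$ depend only on this system and can be computed from it. The source depends on one further integer $q$. All requirements that $q$ be large are explicit inequalities, so a suitable $q$ can be computed too.

We first give each kind an integer $w_{e,r}$. With $\Lambda=3J+1$, let
\[
w_{e,0}=\Lambda(10^{2E+3}+10^{2e}),\quad w_{e,1}=\Lambda(10^{2E+3}+10^{2e+1}),\quad w_{e,2}=\Lambda(10^{2E+3}-10^{2e}-10^{2e+1}).
\]
Their sum $t=3\Lambda\cdot10^{2E+3}$ does not depend on $e$. The \emph{weight} of a port of kind $k$ is $w_k/t$, and $\omega(G)$ denotes the total weight of a set $G$ of ports. Every port has weight strictly between $1/4$ and $1/2$. Comparing decimal digits then gives
\begin{equation}\label{eq:weight}
\omega(G)=1\iff G\text{ consists of three ports, of kinds }(e,0),(e,1),(e,2)\text{ for some }e .
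\end{equation}
The remaining parameters are
\begin{gather*}
N=2^q,\qquad m=q^2,\qquad T=2t+1,\qquad b=Et+J,\\
\theta=(b+6T+3)q,\qquad \gamma=10m/N,\qquad \ell=\log\frac1{2\gamma}=q-\log(20m).
\end{gather*}

Let $\cU=\{0,1\}^m$. A \emph{label} is an element of $\cU\sqcup\cU^2$. A \emph{table} assigns to each label $u$ a vector $\xi(u)\in\{\pm1\}^N$, and hence a fingerprint state
\[
|\psi(u)\rangle=N^{-1/2}\sum_{i=1}^N\xi_i(u)|i\rangle .
\]
An \emph{edge} is a two-element subset $a=\{i,i'\}$ of $\{1,\dots,N\}$, and we write $\xi_a(u)=\xi_i(u)\xi_{i'}(u)$.

We consider three patterns of labels $(u_1,\dots,u_h)$, each determined by an \emph{argument} $\bu$. For $h=t$, the argument is some $u\in\cU$, and the pattern is $t$ copies of $u$. For $h=2t$, the argument is a pair $(u,u')$, and the pattern is $t$ copies of $u$ followed by $t$ copies of $u'$. For $h=2t+1$, we append the label $(u,u')$ to the previous pattern. Let $\cD_h$ be the set of tuples $\ba=(a_1,\dots,a_h)$ of pairwise disjoint edges. Define a vector $\varphi(\bu)\in\{\pm1\}^{\cD_h}$ by
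\[
\varphi_\ba(\bu)=\xi_{a_1}(u_1)\cdots\xi_{a_h}(u_h).
\]

\begin{lemma}\label{lem:table}
Let $s_0=2(2m)^T(2T)!$ and $s=(s_0+1)^2+1$. For large $q$ one can compute a table such that:
\begin{enumerate}
\item $|\langle\psi(u)|\psi(u')\rangle|^2\le\gamma$ for all distinct labels $u,u'$;
\item for each of the three patterns, $\|\EE\,\varphi(\bu)\varphi(\bu)^{\mathsf T}\|\le s$ whenever each component of the random argument $\bu$ takes every value with probability at most $2^{-\theta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the table uniformly at random. By Hoeffding's inequality, the first property fails with probability at most $2^{4m+1}\cdot2\exp(-5m)<1/2$.

For the second, fix a pattern and put $Q=N^{2T}\ge|\cD_h|$. For a real unit vector $c$, the inner product $\langle c,\varphi(\bu)\rangle$ is a multilinear polynomial of degree $2h$ in the table. A monomial determines the union of the edges of $\ba$, so it arises from at most $(2T)!$ tuples. The second moment of the polynomial is therefore at most $(2T)!$. Call $\bu$ \emph{bad for $c$} if $|\langle c,\varphi(\bu)\rangle|>s_0$. By Lemma~\ref{lem:bonami} with $r=2m+1$ and Markov's inequality, this has probability at most $2^{-2m-1}$.

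Arguments that have no component in common involve disjoint parts of the table. There are at most $2^{2m}$ arguments. So the probability that $2Q^2$ pairwise disjoint arguments are all bad for $c$ is at most $2^{-2Q^2}$. The unit sphere has a $Q^{-1/2}$-net of size at most $(1+2\sqrt Q)^Q\le2^{Q^2}$. Hence, with probability at least $1-3\cdot2^{-Q^2}$, for every pattern and every $c$ in its net, a maximal disjoint family of bad arguments has fewer than $2Q^2$ members.

In that case some set of at most $4Q^2$ elements of $\cU$ contains a component of every argument that is bad for $c$. A random argument as in the statement is then bad for $c$ with probability at most $8Q^22^{-\theta}\le1/Q$. For any unit vector $c'$ within $Q^{-1/2}$ of $c$, we have $|\langle c',\varphi(\bu)\rangle|\le s_0+1$ unless $\bu$ is bad, and $|\langle c',\varphi(\bu)\rangle|\le\sqrt Q$ always. Thus $\EE\langle c',\varphi(\bu)\rangle^2\le s$.

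The second property need only be checked at the vertices of a rational polytope of distributions. A suitable table can therefore be found by exhaustive search.
\end{proof}

We now define a coding problem, which we call the \emph{query problem}. A source letter $x=(x_k)$ consists of one uniform element of $\cU$ for each of the $3E$ kinds. Its alphabet is $\cX_0=\cU^{3E}$. For a pair of kinds such as $\inp(j)$, we write $x_{\inp(j)}\in\cU^2$ for the corresponding pair of strings.

Bob's quantum system $B$ consists of $b$ \emph{registers}. For each kind $k$ there are $w_k$ \emph{port registers} in the state $\psi(x_k)$. For each link $j$ there is one \emph{link register} in the state $\psi(x_{\outp(j)})$.

There are also $3Et+J$ \emph{questions}. Each kind $k$ has $t$ questions with label $x_k$, and each link $j$ has one question with label $x_{\inp(j)}$. Bob receives a classical \emph{query} $Y$, independent of $x$, with values in a finite set $\cY$. With probability $1-1/N$ the query is \emph{idle}. Otherwise it is \emph{active}, and consists of an independent uniform perfect matching of $\{1,\dots,N\}$ for each question.

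An \emph{answer} selects some of the questions and gives an edge and a sign for each of them. It is \emph{correct} if all of the following hold:
\begin{itemize}
\item it selects all questions of all kinds, and the questions of all links of some clause;
\item each edge belongs to the matching of its question, and the edges are pairwise disjoint;
\item the sign given with the edge $a$, for a question with label $u$, is $\xi_a(u)$.
\end{itemize}
The distortion is $1$ if the query is active and Bob's answer is not correct, and is $0$ otherwise. We set
\[
D=\frac1{qN},\qquad R_0=2Em .
\]
In a block of length $n$ we regard the positions as the vertices $V=\{1,\dots,n\}$. Each port $f$ then carries a string $x_f\in\cU$.

\section{Achievability}
\label{sec-ach}

\begin{lemma}\label{lem:ach}
Suppose that some complete configuration satisfies every vertex. For large $q$, the query problem has codes of asymptotic rate at most $R_0$ and asymptotic distortion at most $D/2$.
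\end{lemma}

\begin{proof}
In this proof $o(\cdot)$ refers to $n\to\infty$. Discarding a bounded number of positions, fill the block with disjoint copies of the configuration. Let $\cC\subset\cX_0^n$ be the set of sequences that are constant on every triangle, so that $|\cC|=2^{Emn}$.

The ports at any one vertex lie in different triangles. Hence every letter of a uniform element of $\cC$ is uniform on $\cX_0$. By the law of large numbers over the copies, most elements of $\cC$ have an almost uniform empirical distribution. There are only polynomially many empirical distributions. So for one of them, which tends to the uniform distribution, the set $\cT$ of all sequences having it satisfies $|\cC\cap\cT|\ge2^{Emn-o(n)}$.

A random permutation of the positions moves a given element of $\cT$ into $\cC$ with probability at least $2^{-2Emn-o(n)}$. By the union bound, there is a list of $2^{2Emn+o(n)}$ permutations such that every element of $\cT$ is moved into $\cC$ by one of them. (This covering argument is due to Ahlswede \cite{A80}.) Alice changes $o(n)$ letters, in expectation, to bring her sequence into $\cT$. She sends the index of a suitable permutation. Bob then knows a complete configuration in which every vertex is satisfied, and in which all but $o(n)$ triangles carry three equal strings.

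Bob reads all the queries. He attempts an answer at an active vertex $v$ only if no other active vertex shares a triangle with it. For the $t$ questions of kind $k$, he uses the $t$ port registers of the triangle through $(v,k)$. He then picks a clause that holds at $v$. For each link $j$ of this clause, the two triangles through the ports $\inp(j)$ at $v$ have their ports $\outp(j)$ at a common vertex, and he uses the link register $j$ of that vertex. No register is used twice. If the triangles through $v$ carry equal strings, every register has the same label as its question.

He measures each register in the basis $(|i\rangle\pm|i'\rangle)/\sqrt2$, where $\{i,i'\}$ runs over the matching of the question. This yields a uniform edge $a$ of the matching together with the sign $\xi_a(u)$, as in Ref.~\cite{BJK08}. The edges for different questions are independent and uniform, so two of them meet with probability $O(1/N)$. Another active vertex shares a triangle with $v$ with probability at most $6E/N$. The distortion is therefore $O(1/N^2)+o(1)$, and $O(1/N^2)\le D/2$ for large $q$.
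\end{proof}

\section{The converse}
\label{sec-conv}

Fix $n$ and a decoder for the query problem, that is, a measurement on the registers $B^n$ for each sequence of queries. We allow $X^n$ to have an arbitrary distribution $p$ on $\cX_0^n$, while the queries remain i.i.d.\ and independent of it. Let $\cL_v=\cL_v(p)$ be the probability that the answer at $v$ is not correct, given that $v$ is active. Put $\cL(p)=\sum_v\cL_v(p)$. This is a linear function of $p$.

\begin{theorem}\label{thm:conv}
Suppose that every configuration leaves at least a fraction $\epsilon_1$ of its vertices unsatisfied. There are positive numbers $c_*$, $\lambda$ and $q_0$, computable from the triangle system and $\epsilon_1$, such that for all $q\ge q_0$, all $n$, all decoders and all $p$,
\begin{equation}\label{eq:conv}
\frac{H(p)}m-\lambda\cL(p)\le(E-c_*)n .
\end{equation}
\end{theorem}

We need some terminology. A port $f$ is \emph{fixed} under $p$ if $X_f$ is constant, and \emph{free} otherwise. A register is \emph{live} if its label involves a free port. The distribution $p$ is \emph{dense} if, for every set $G$ of free ports, $X_G$ takes each value with probability at most $2^{-\theta|G|}$.

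Let $C$ be a function of $X^n$, and let $p_c$ be $p$ conditioned on $C=c$. We write $G(c)$ for the set of ports that are free under $p$ and fixed under $p_c$. The registers that are live under $p$ but not under $p_c$ are said to be \emph{killed}, and $\nu(c)$ denotes their number. Exactly $t\,\omega(G(c))$ port registers and at most $J|G(c)|$ link registers are killed. A set of weight at most $1$ has at most three ports, and $t\,\omega(G)$ is a multiple of $\Lambda>3J$. Hence
\begin{equation}\label{eq:count}
\omega(G(c))<1\ \Longrightarrow\ \nu(c)<t,\qquad\qquad \omega(G(c))=1\ \Longrightarrow\ \nu(c)<2t .
\end{equation}

The first lemma is an entropic form of the partition of Ref.~\cite{GPW20}.

\begin{lemma}\label{lem:dense}
Let $\eps=4(\theta+2)/m$, so that $\eps=O(1/q)$. For every $p$ and every function $Z$ of $X^n$, there is a function $Z^*$ of $X^n$ that determines $Z$, makes all conditional distributions dense, and satisfies
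\[
H(Z^*|Z)\le\eps m\,\EE\,\omega(G(Z^*)).
\]
\end{lemma}

\begin{proof}
Condition on a value of $Z$, and partition the support greedily. At step $i$, consider the distribution conditioned on the part of the support that remains. Choose an inclusion-maximal set $G_i$ of ports, free under $p$, for which $X_{G_i}$ takes some value with probability at least $2^{-\theta|G_i|}$. The empty set is allowed. The remaining sequences having this value form the $i$th part. By maximality, the distribution on this part is dense, and its newly fixed ports are exactly $G_i$.

Let $P_i$ be the probability of the $i$th part and $r_i=\sum_{i'\ge i}P_{i'}$, so that $P_i\ge r_i2^{-\theta|G_i|}$. Summation by parts gives
\[
\sum_iP_i\ln\frac1{r_i}=\sum_{i\text{ not last}}r_{i+1}\ln\frac{r_i}{r_{i+1}}\le\sum_{i\text{ not last}}P_i .
\]
Only the last $G_i$ can be empty. The entropy of the partition is thus at most $(\theta+2)\sum_iP_i|G_i|$. Finally, $|G_i|\le4\omega(G_i)$.
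\end{proof}

The second lemma is the only place where quantum mechanics enters the converse. It concerns the quantity
\[
\Gamma(C)=I(C;B^n)-\ell\,\EE\,\nu(C),
\]
which is the information about $C$ held by the registers in excess of what the killed ones account for. A \emph{probe} at a vertex $v$ is one of the following:
\begin{itemize}
\item[(P1)] a free port at $v$, with its $h=t$ questions;
\item[(P2)] two distinct free ports at $v$, with their $h=2t$ questions;
\item[(P3)] the two ports $\inp(j)$ at $v$, both free, with their questions and that of the link $j$, so that $h=2t+1$.
\end{itemize}
A value $c$ is \emph{light} for the probe if $G(c)$ contains the ports of the probe and $\nu(c)<h$. We say that Bob \emph{solves} the probe if his answer at $v$ is correct and selects all $h$ of its questions. Probabilities involving this answer are always conditioned on $v$ being active.

\begin{lemma}\label{lem:info}
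Let $p$ be dense and let $C$ be a function of $X^n$. Then $\Gamma(C)\ge0$, and for every probe at $v$,
\[
\Pr\{C\text{ is light and Bob solves the probe}\}\le2\sqrt{\frac{\Gamma(C)+O(\log q)}q}+\cL_v .
\]
\end{lemma}

\begin{proof}
Let $\rho$ and $\rho_c$ be the states of $B^n$ under $p$ and $p_c$. Fix $c$ and write $\nu=\nu(c)$. Under $p_c$ the killed registers are in a definite pure state. Let $\Pi$ be the projector onto this state, tensored with the identity on the other registers.

Consider a sequence in the support of $p$, and let $G'\subseteq G(c)$ be the set of ports at which it takes the values prescribed by $c$. A killed register can have its prescribed label only if that label involves a port of $G'$. There are at most $b|G'|$ such registers. Each of the others contributes a factor of at most $\gamma$ to the expectation of $\Pi$. Since $p$ is dense, $2^{-\theta}\le\gamma^b$ and $|G(c)|\le\nu$, we obtain
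\begin{equation}\label{eq:proj}
\Tr\rho\Pi\le\sum_{G'\subseteq G(c)}2^{-\theta|G'|}\gamma^{\nu-b|G'|}\le2^{|G(c)|}\gamma^\nu\le2^{-\ell\nu}.
\end{equation}
Lemma~\ref{lem:var} now gives $D(\rho_c\|\rho)\ge\ell\nu(c)$ for every $c$, and hence $\Gamma(C)\ge0$.

Next we attach an observable to the probe. For $\ba\in\cD_h$, consider the event that Bob gives the edges $\ba$ for the questions of the probe, that these edges lie in their matchings, and that the product of the $h$ signs is $\pm1$. Let $O^\pm_\ba$ be its POVM element on $B^n$, averaged over all the queries with $v$ active. A given edge belongs to a uniform perfect matching with probability $1/(N-1)$. Therefore
\[
0\le O_\ba^\pm\le(N-1)^{-h}I,\qquad \sum_\ba(O_\ba^++O_\ba^-)\le I .
\]
Put $O_\ba=O_\ba^+-O_\ba^-$. Then $O_\ba^2\le2(O_\ba^+)^2+2(O_\ba^-)^2$, and so $\sum_\ba\Tr\rho O_\ba^2\le2(N-1)^{-h}$.

Let $\bu$ denote the strings on the ports of the probe, and define $A_\bu=\sum_\ba\varphi_\ba(\bu)O_\ba$. This operator has norm at most $1$. The matrix with entries $\Tr\rho O_\ba O_{\ba'}$ is positive semidefinite. As $p$ is dense, Lemma~\ref{lem:table} applies and yields
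\begin{equation}\label{eq:second}
\EE\,\Tr\rho A_\bu^2\le2s(N-1)^{-h}\le2^{T+1}sN^{-h}.
\end{equation}

Now let $c$ be light. It determines $\bu$, and we write $A=A_\bu$ and $\beta_c=\Tr\rho_cA$. We apply Lemma~\ref{lem:var} to
\[
\Theta=\Pi+NA^2+N^{-\nu}I .
\]
By (\ref{eq:proj}) and $\nu+1\le h$,
\[
\Tr\rho\Theta\le2^{-\ell\nu}\bigl(2+N^h\Tr\rho A^2\bigr).
\]
Since $\Theta\ge\Pi+N^{-\nu}I$ and $\rho_c$ is supported in $\Pi$, we also have $\Tr\rho_c\Theta^{-1}\le1$. Let $P$ be the spectral projector of $\Theta$ onto the eigenvalues below $\sqrt N$. Then $NPA^2P\le P\Theta P$ gives $\|AP\|\le N^{-1/4}$. By Cauchy--Schwarz,
\[
|\beta_c|\le N^{-1/4}+\sqrt{\Tr\rho_c(I-P)} .
\]
For every $y>0$ we have $\log y\ge\frac q2\,\mathbf 1\{y\ge\sqrt N\}-1/y$. It follows that
\[
\Tr\rho_c\log\Theta\ge\frac q2\Bigl(\frac{\beta_c^2}2-N^{-1/2}\Bigr)-1\ge\frac q4\beta_c^2-2 ,
\]
and hence
\[
D(\rho_c\|\rho)-\ell\nu(c)\ge\frac q4\beta_c^2-2-\log\bigl(2+N^h\Tr\rho A_\bu^2\bigr).
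\]
For values $c$ that are not light, the left-hand side is still nonnegative. We average over $c$, using Jensen's inequality, (\ref{eq:second}) and $\log s=O(\log q)$. This gives
\[
\EE\bigl[\beta_C^2\,\mathbf 1\{C\text{ light}\}\bigr]\le\frac4q\bigl(\Gamma(C)+O(\log q)\bigr).
\]
Finally, $\beta_c$ is the conditional expectation of a score with values in $\{-1,0,1\}$. The score is $1$ when Bob solves the probe, and can be $-1$ only when his answer is not correct. The probability in the statement is therefore at most $\EE[\beta_C\mathbf 1\{C\text{ light}\}]+\cL_v$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $\eta>0$ be a small rational number, to be chosen in terms of the system and $\epsilon_1$. We take $q$ large in terms of $\eta$, and in particular so that $\sqrt\eps\le\eta^3$. Constants in $O(\cdot)$ do not depend on $\eta$. Put
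\[
\kappa=\eta^2,\qquad\lambda=\eta^{-3},\qquad\mu=\eta^{-6}.
\]
Let $\omega(p)\le En$ be the total weight of the free ports, and let
\[
\Xi(p)=H(B^n)-\ell\cdot\#\{\text{live registers}\}.
\]
For dense $p$,
\begin{equation}\label{eq:Xi}
0\le\Xi(p)\le bn\log(20m).
\end{equation}
The lower bound is $\Gamma(X^n)\ge0$. The upper bound holds because only live registers contribute to $H(B^n)$, each at most $q$ bits.

For $\alpha\in\{1-\eta,\,1+\kappa\}$ we consider the potential
\[
\Phi_\alpha(p)=\frac{H(p)}m-\lambda\cL(p)-\alpha\,\omega(p)-\frac\kappa m\sum_fH(X_f)-\frac\mu q\,\Xi(p).
\]
The dense distributions form a finite union of polytopes, on each of which the set of free ports is constant. So $\Phi_\alpha$ attains a maximum on them.

\medskip\noindent\textbf{Step 1: inequalities at a maximizer.}
Let $p$ be a maximizer, let $Z$ be any function of $X^n$, and put $C=Z^*$. Every $p_c$ is dense, so $\EE\,\Phi_\alpha(p_C)\le\Phi_\alpha(p)$. In passing from $p$ to $p_C$, the quantities $H(p)$, $\cL(p)$, $\omega(p)$, $H(X_f)$ and $\Xi(p)$ decrease on average by $H(C)$, $0$, $\EE\,\omega(G(C))$, $I(X_f;C)$ and $\Gamma(C)$, respectively. Together with Lemma~\ref{lem:dense}, this gives
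\begin{equation}\label{eq:star}
(\alpha-\eps)\,\EE\,\omega(G(Z^*))+\frac\kappa m\sum_fI(X_f;Z)+\frac\mu q\,\Gamma(Z^*)\le\frac{H(Z)}m .
\end{equation}
All three terms on the left are nonnegative, and $\alpha-\eps\ge1/2$. If $H(Z)\le3m$, then $\Gamma(Z^*)\le3q\eta^6$. In that case Lemma~\ref{lem:info} shows that, for every probe at $v$,
\begin{equation}\label{eq:light}
\Pr\{Z^*\text{ is light and Bob solves the probe}\}\le4\eta^3+\cL_v .
\end{equation}
Every correct answer solves a probe of the form (P1) or (P2). For these we therefore have $\Pr\{Z^*\text{ is light}\}\le4\eta^3+2\cL_v$.

For a free port $f$ at $v$, define
\[
C_f=(X_f)^*,\qquad G_f=G(C_f).
\]
Thus $G_f$ is a random set of ports containing $f$. From (\ref{eq:star}), Lemma~\ref{lem:dense}, (\ref{eq:count}) and the probe (P1), we get
\begin{equation}\label{eq:single}
\EE\,\omega(G_f)\le\frac1{\alpha-\eps},\qquad H(C_f|X_f)\le2\eps m,\qquad\Pr\{\omega(G_f)<1\}\le4\eta^3+2\cL_v .
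\end{equation}

\medskip\noindent\textbf{Step 2: a first bound.}
Take $\alpha=1+\kappa$. If $v$ has a free port under the maximizer, then (\ref{eq:single}) gives
\[
(1+\kappa/2)(1-4\eta^3-2\cL_v)\le1 .
\]
For small $\eta$ this forces $\cL_v\ge\kappa/8$. Hence $H(p)/m\le24E\cL(p)/\kappa\le\lambda\cL(p)$, provided that $\eta\le1/(24E)$. By (\ref{eq:Xi}), the maximum of $\Phi_{1+\kappa}$ is at most zero. Equivalently,
\begin{equation}\label{eq:first}
\Phi_{1-\eta}(p)\le(\eta+\kappa)\,\omega(p)\qquad\text{for every dense }p .
\end{equation}

\medskip\noindent\textbf{Step 3: extracting a configuration.}
Now let $p$ maximize $\Phi_{1-\eta}$, and assume that the maximum is positive. Then $\cL(p)\le3E\eta^3n$. Let $F$ be the number of fixed ports. We will associate a configuration with each realization of $X^n$, and show that the expected number of unsatisfied vertices is $O(\eta n+F)$.

We use the following fact twice. Weights are nonnegative multiples of $1/t$. So, for a random set $G$ and $i\in\{1,2\}$,
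\begin{equation}\label{eq:over}
\Pr\{\omega(G)>i\}\le t\bigl(\EE\,\omega(G)-i+i\Pr\{\omega(G)<i\}\bigr).
\end{equation}

\smallskip\emph{(a) Free ports have large min-entropy.}
Let $f$ be free and let $P=\Pr\{X_f=u\}>0$. We apply (\ref{eq:star}) to the indicator of this event, whose entropy is at most $P\log(3/P)$. The result is $P/8\le P\log(3/P)/m$, that is,
\begin{equation}\label{eq:minent}
P\le3\cdot2^{-m/8}.
\end{equation}

\smallskip\emph{(b) Few sets $G_f$ contain a defective port.}
Call a free port $g$ \emph{tame} in a realization if the value of $C_g$ has conditional probability at least $2^{-\sqrt\eps\,m}$ given the value of $X_g$. Call it \emph{defective} if it is not tame or if $\omega(G_g)<1$. By (\ref{eq:single}) and Markov's inequality, the expected number of defective ports is $O(\eta^3n)$.

Let $Z$ list the defective ports and their strings. Then $H(Z)\le3En+O(\eta^3nm)=O(\eta^3nm)$, and (\ref{eq:star}) gives
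\[
\sum_fI(X_f;Z)=O(\eta nm).
\]
For a free port $f$, let $\cF_f$ be the event that $|G_f|\le3$ and $G_f$ contains a defective port. On this event $Z$ lists one of the at most three ports fixed by $C_f$, with the string that $C_f$ assigns to it. If $C_f$ and $Z$ were independent, such an agreement would have probability at most $9\cdot2^{-m/8}$, by (\ref{eq:minent}). Data processing for the relative entropy therefore gives
\[
\Pr(\cF_f)\,(m/8-4)-1\le I(C_f;Z)\le I(X_f;Z)+2\eps m .
\]
Summing over $f$, we conclude that $\sum_f\Pr(\cF_f)=O(\eta n)$.

\smallskip\emph{(c) The sets $G_f$ are mostly equal or disjoint.}
For a free port $f$ at $v$, let $Z_f$ consist of $C_f$ and, when $|G_f|\le3$, one more entry for each $g\in G_f$. This entry is $C_g$ if $g$ is tame, and a blank otherwise. Since $C_f$ determines $X_g$, each entry has at most $2^{\sqrt\eps\,m}+1$ possible values given $C_f$. Hence $H(Z_f)\le(1+\eta)m$, and (\ref{eq:star}) gives $\EE\,\omega(G(Z_f^*))\le1+O(\eta)$.

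We have $G(Z_f^*)\supseteq G_f$. By (\ref{eq:single}) and (\ref{eq:over}), except with probability $O(\eta+\cL_v)$, these two sets both have weight $1$ and hence coincide. When they do, $|G_f|=3$, and every tame $g\in G_f$ satisfies $G_g\subseteq G(Z_f^*)=G_f$. If in addition $\cF_f$ does not occur, then every $g\in G_f$ is tame and has $\omega(G_g)\ge1$, so that $G_g=G_f$.

Call $f$ \emph{regular} if $\omega(G_f)=1$ and $G_g=G_f$ for all $g\in G_f$. We have shown that the expected number of free ports that are not regular is $O(\eta n)$. The sets $G_f$ of regular ports are pairwise equal or disjoint. By (\ref{eq:weight}), each of them consists of three ports with the three kinds of one type.

\smallskip\emph{(d) They are mostly triangles.}
Let $f$ and $g$ be distinct free ports at the same vertex $v$. If $\omega(G_f)=1$ and $g\in G_f$, then $C_f$ is light for the probe (P2) on $f$ and $g$, by (\ref{eq:count}). This has probability at most $4\eta^3+2\cL_v$.

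Call $f$ \emph{good} if it is regular and the three ports of $G_f$ lie at distinct vertices. Summing the last bound over $v$, $f$ and $g$ shows that the expected number of free ports that are not good is $O(\eta n)$. The sets $G_f$, for good $f$, form our configuration.

\smallskip\emph{(e) Most vertices are satisfied.}
Let $v$ be a vertex with no fixed port. For a link $j$, let $f$ and $g$ be the ports $\inp(j)$ at $v$, and put $C_{v,j}=(C_f,C_g)^*$. Then $G(C_{v,j})\supseteq G_f\cup G_g$. Since $H(C_f,C_g)\le(2+4\eps)m$, inequality (\ref{eq:star}) gives $\EE\,\omega(G(C_{v,j}))\le2+O(\eta)$. If $f$ and $g$ are good, then $G_f$ and $G_g$ are triangles of different types, and their union has weight $2$. By (\ref{eq:over}), we therefore have
\begin{equation}\label{eq:union}
G(C_{v,j})=G_f\cup G_g
\end{equation}
except with probability $O(\eta+\Pr\{f\text{ or }g\text{ is not good}\})$.

Call $v$ \emph{clean} if all its ports are good, equation (\ref{eq:union}) holds for every $j$, and no triangle through $v$ visits a vertex with a fixed port. Each vertex lies on at most $3E$ triangles of the configuration. So the expected number of vertices that are not clean is $O(\eta n+F)$.

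Let $v$ be clean, and suppose that $C_{v,j}$ kills a link register. This register lies at a vertex of $G_f\cup G_g$, where no port is fixed under $p$. Both ports of its label therefore belong to $G_f\cup G_g$. They have different types, so one is in $G_f$ and the other is in $G_g$. The only link involving these two types is $j$. Thus the two triangles have their ports $\outp(j)$ at a common vertex, which means that $j$ holds at $v$. Consequently, if $j$ does not hold at $v$, then $\nu(C_{v,j})=2t$, and $C_{v,j}$ is light for the probe (P3) of $j$.

If $v$ is unsatisfied, every correct answer at $v$ selects some link that does not hold there. Hence (\ref{eq:light}) gives
\[
\Pr\{v\text{ is clean and unsatisfied}\}\le\cL_v+J(4\eta^3+\cL_v).
\]
Summing over $v$, we find that the expected number of unsatisfied vertices is at most $C_1(\eta n+F)$. Here $C_1\ge1$ is computable from the triangle system.

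\medskip\noindent\textbf{Step 4: conclusion.}
By hypothesis, $\epsilon_1n\le C_1(\eta n+F)$. Put $c_0=\epsilon_1/(8C_1)$ and take $\eta\le c_0/(16E)$. Then $F\ge4c_0n$, and so $\omega(p)\le En-F/4\le(E-c_0)n$. By (\ref{eq:first}), the maximum of $\Phi_{1-\eta}$ is at most $(\eta+\kappa)(E-c_0)n$. This bound is also true if the maximum is not positive.

For every dense $p$, we now use $\omega(p)\le En$, $\sum_fH(X_f)\le3Emn$ and (\ref{eq:Xi}) to obtain
\begin{align*}
\frac{H(p)}m-\lambda\cL(p)&\le\Bigl[(\eta+\kappa)(E-c_0)+(1-\eta)E+3E\kappa+\frac{\mu b\log(20m)}q\Bigr]n\\
&\le\Bigl[E-\frac34\eta c_0+\frac{\mu b\log(20m)}q\Bigr]n .
\end{align*}
For an arbitrary $p$, apply Lemma~\ref{lem:dense} with constant $Z$. It writes $p$ as a mixture of dense distributions whose average entropy is at least $H(p)-\eps mEn$. For large $q$, inequality (\ref{eq:conv}) follows with $c_*=\eta c_0/2$.
\end{proof}

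\section{Proof of the main theorem}
\label{sec-end}

The distortion of the query problem depends on $Y$, whereas Theorem~\ref{thm:main} asks for a function of the source letter and its reproduction. We fix this by making Bob report his query, together with a password that authenticates it.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the triangle system of Lemma~\ref{lem:tri} and the numbers $c_*,\lambda,q_0$ of Theorem~\ref{thm:conv}. Choose $q\ge q_0$ so large that Lemma~\ref{lem:ach} applies, $3\lambda/q\le c_*/2$, and $c_*m/2>K$. Then choose an integer $\bar m\ge(R_0+K+|\cY|)/D$.

A letter of the final source consists of $x\in\cX_0$ and a \emph{password} $\pw_y\in\{0,1\}^{\bar m}$ for each $y\in\cY$, all independent and uniform. Bob's side information consists of the registers for $x$ and the diagonal state
\[
\sum_y\Pr\{Y=y\}\,|y,\pw_y\rangle\langle y,\pw_y| .
\]
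All matrix entries are rational. A reproduction consists of a query $\hat y$, a password $\hat\pw$ and an answer. Its distortion is $0$ if $\hat\pw=\pw_{\hat y}$ and either $\hat y$ is idle or the answer is correct for $x$ and $\hat y$. Otherwise its distortion is $1$. In particular, every source letter has a reproduction of distortion zero.

Suppose that the machine halts. Alice and Bob use the code of Lemma~\ref{lem:ach}, and Bob reports his true query and its password. Hence $R(D)\le R_0$.

Suppose that the machine does not halt, and that $R(D)<R_0+K$. Then there is a code of some length $n$, rate $R\le R_0+K$ and distortion at most $2D$, possibly using common randomness.

We first bound the probability that Bob forges a password. Condition on $X^n$, the queries $Y^n$, the passwords $\pw_{v,Y_v}$ and the common randomness. These determine Bob's side information. The remaining passwords $\pw_{v,y}$, with $y\ne Y_v$, are independent and uniform, so their mutual informations with $M$ sum to at most $nR$. By Fano's inequality,
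\[
\Pr\{\hat\pw_v=\pw_{v,y}\}\le\frac{I(\pw_{v,y};M)+1}{\bar m}\qquad(y\ne Y_v).
\]
The expected fraction of positions with $\hat y_v\ne Y_v$ and a valid password is therefore at most $(R+|\cY|)/\bar m\le D$. Treating the passwords as common randomness, we obtain a code for the query problem with rate $R$ and distortion at most $3D$.

Let $W$ consist of the message and all the common randomness of this code. Given $W$, Bob uses a fixed decoder, the sequence $X^n$ has some distribution $p_W$, and the queries are still i.i.d.\ and independent of $X^n$. A vertex is active with probability $1/N$, so $\EE\,\cL(p_W)\le3DNn=3n/q$. Applying Theorem~\ref{thm:conv} for each value of $W$ gives
\begin{align*}
nR&\ge H(X^n)-H(X^n|W)\\
&\ge3Emn-m\bigl[(E-c_*)n+\lambda\,\EE\,\cL(p_W)\bigr]\\
&\ge n\,(R_0+c_*m/2).
\end{align*}
The first inequality holds because the common randomness is independent of $X^n$ and the message has at most $2^{nR}$ values. The last uses $R_0=2Em$ and $3\lambda/q\le c_*/2$. Thus $R>R_0+K$, which is a contradiction.
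\end{proof}

\section{Conclusions and discussions}

We have shown that the optimal rate for lossy compression of a classical source cannot be computed when the decoder's side information is quantum. The neighboring problems all have single-letter solutions: lossless compression with quantum side information \cite{DW03}, lossy compression with classical side information \cite{WZ76}, and lossy compression that leaves the side information and the reference undisturbed \cite{DHWW13}. So the non-disturbance requirement of Ref.~\cite{DHWW13} is more than a convenience in the proof. Without it, no formula that can be evaluated gives the rate for all sources.

The result does not depend on the side information being noiseless. Replace each $\rho_x$ by its mixture with the maximally mixed state, with a rational weight $0<\delta\le D/(12E+2)$ on the latter. The converse is unaffected, since Bob could have added this noise himself. In the code of Lemma~\ref{lem:ach}, a corrupted position affects at most $6E+1$ outputs, so the distortion remains at most $D$. Theorem~\ref{thm:main} therefore holds with all $\rho_x$ positive definite. One may also take $\hat\cX=\cX$, as in Ref.~\cite{LD09}, by choosing $\bar m$ large and duplicating reproduction letters.

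Several questions remain. Our alphabets and dimensions grow with the Turing machine, and we do not know whether (\ref{eq:LD}) needs regularization when $B$ is a single qubit. The gap in Theorem~\ref{thm:main} is additive, so approximation to within a constant factor is not excluded. Nor does the theorem exclude a formula that involves one source letter and an auxiliary system of unbounded dimension, although no algorithm could evaluate such a formula in general.

\begin{thebibliography}{99}

\bibitem{A80} R. Ahlswede. Coloring hypergraphs: a new approach to multi-user source coding, I and II. \emph{J. Combin. Inform. System Sci.} 4:76--115, 1979, and 5:220--268, 1980.

\bibitem{BJK08} Z. Bar-Yossef, T. S. Jayram, and I. Kerenidis. Exponential separation of quantum and classical one-way communication complexity. \emph{SIAM J. Comput.} 38:366--384, 2008.

\bibitem{BMZ26} A. Bhattacharyya, A. Mehta, and Y. Zhao. On the undecidability of quantum channel capacities. arXiv:2601.22471.

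\bibitem{BCLV24} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

\bibitem{BCV25} L. Bowen, M. Chapman, and T. Vidick. The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.

\bibitem{BCWW01} H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf. Quantum fingerprinting. \emph{Phys. Rev. Lett.} 87:167902, 2001.

\bibitem{DHWW13} N. Datta, M.-H. Hsieh, M. M. Wilde, and A. Winter. Quantum-to-classical rate distortion coding. \emph{J. Math. Phys.} 54:042201, 2013. arXiv:1210.6962.

\bibitem{DW03} I. Devetak and A. Winter. Classical data compression with quantum side information. \emph{Phys. Rev. A} 68:042301, 2003.

\bibitem{GKKRW08} D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. arXiv:quant-ph/0611209.

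\bibitem{GPW20} M. G\"o\"os, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. \emph{SIAM J. Comput.} 49(4), 2020.

\bibitem{JNVWY20} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem{KW21} Z. Baghali Khanian and A. Winter. A rate-distortion perspective on quantum state redistribution. arXiv:2112.11952.

\bibitem{LD09} Z. Luo and I. Devetak. Channel simulation with quantum side information. \emph{IEEE Trans. Inf. Theory} 55:1331--1342, 2009. arXiv:quant-ph/0611008.

\bibitem{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Sh59} C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. \emph{IRE Nat. Conv. Rec.}, part 4, 142--163, 1959.

\bibitem{TBR20} A. Tikku, M. Berta, and J. M. Renes. Non-additivity in classical-quantum wiretap channels. arXiv:2002.06580.

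\bibitem{WDHW13} M. M. Wilde, N. Datta, M.-H. Hsieh, and A. Winter. Quantum rate distortion coding with auxiliary resources. arXiv:1212.5316.

\bibitem{WZ76} A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. \emph{IEEE Trans. Inf. Theory} 22:1--10, 1976.

\bibitem{X26} M. Xiao. The uncomputability of quantum capacity. arXiv:2612.19998.

\end{thebibliography}

\end{document}
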